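# A short proof of a corrected error bound for the sum of selected normal means

Claude

*Autonomous unpublished manuscript*

**Abstract:** Normal observations $Y_1,\dots,Y_n$ have unit variance and i.i.d. means, and those above $C=(2\alpha\log n)^{1/2}$, $0<\alpha<1$, are selected. Greenshtein, Park and Ritov (2008) state error rates for a kernel estimator of the sum of the selected means, assuming bounds on the marginal density $f$ and on $f''$ at $C$. Their theorem is false as stated. We give a short proof of its conclusions under their bound on $f(C)$ and an explicit condition on the upper tail, with no assumption on $f''$. The tail condition is also necessary whenever $P(Y_1>C)$ stays away from one. The proof therefore covers every sparse array for which the original theorem is true. It rests on two normal integrals and the inequality of arithmetic and geometric means.

**Keywords:** Empirical Bayes; Kernel estimator; Selection bias; Sparse vector.

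---

## 1 Introduction

In some estimation problems the target depends on the sample as well as on unobserved quantities. Sums of this kind were studied by Robbins and Zhang (1988) and Zhang (2005), and recently by Favaro and Fortini (2026). They arise, for example, when units are chosen for their high scores and one wants their true total, free of regression to the mean.

We consider the normal version of the problem. Let $Y_i=\mu_i+Z_i$, $i=1,\dots,n$, where $\mu_i\sim G$ and $Z_i\sim N(0,1)$ are all independent. The distribution $G$ is unknown and may change with $n$. The array is *sparse* if $G(\{0\})\to1$. The targets are

$$S_C=\sum_{i=1}^n\mu_i\,\mathbb I(Y_i>C)\qquad\text{and}\qquad \eta=ES_C. \tag{1.1}$$

Greenshtein, Park and Ritov (2008), henceforth GPR, proposed an estimator $\hat S_C$. Their Theorem 1 gives its rate of convergence to both targets when $C=(2\alpha\log n)^{1/2}$, $0<\alpha<1$. Their argument, the only one we know, has three steps. It integrates the posterior mean formula of Brown (1971), quotes the usual bias and variance expansions for a kernel estimator, and compares the variances of the remaining terms.

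That theorem cannot be proved as stated. Its hypotheses concern the marginal density near $C$ and do not control means far above $C$. Section 3 gives sparse two-point distributions $G$ that satisfy the hypotheses and violate every conclusion.

What we prove is the following. Assume GPR's bound on the density at $C$. Then each of their conclusions holds under an explicit tail condition (Theorem 1), and in the sparse case it holds only under that condition (Theorem 2). No true sparse instance of their theorem is lost.

The proof of Theorem 1 is simpler than the original argument in three respects.

* No posterior mean is needed, since $\hat S_C-S_C$ is written directly in terms of the noise.
* One convexity inequality replaces the kernel expansion. It holds for every $G$ and involves no derivative. Thus there is no Taylor remainder to control as $G$ and $C$ vary, and the hypothesis on the second derivative is dropped.
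* The bound for $S_C$ does not pass through $\eta$, so the variance of $S_C$ is never needed. It may be infinite.

Several ingredients are known. Equation (2.2) below is a case of the identity of Stein (1981). Chen, Lei, Sudijono, Sun and Xie (2025) use smoothed forms of that identity to evaluate selection rules, and obtain a smaller bias with a sinc kernel. We keep GPR's estimator and do not claim that its rate is optimal. Brown and Greenshtein (2009, Lemmas 1 and 2) use the fact that a normal kernel raises the noise variance from $1$ to $1+h^2$, and compare the two variances through density ratios. Jiang and Zhang (2009, Lemma A.1) use convexity to bound the derivatives of a normal mixture by its value at the same point. Our Lemma 1 is in the same spirit, and the redundancy of GPR's second hypothesis can also be read from their lemma.

Section 2 contains the whole proof of the rates. Section 3, which that proof does not use, shows that the tail conditions are necessary and gives the counterexamples. Section 4 applies Lemma 1 to the local false discovery rate.

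## 2 Estimation

Let $(\mu,Z,Y)$ be a generic copy of $(\mu_i,Z_i,Y_i)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Take $C\ge1$ and write

$$I=\mathbb I(Y>C),\qquad p=EI,\qquad f(y)=E\varphi(y-\mu),\qquad g=f(C)+\varphi(C).$$

Given $\mu$, selection is the event $Z>x$, where $x=C-\mu$. We have

$$\int_x^\infty z\varphi(z)\,dz=\varphi(x),\qquad \int_x^\infty (z^2-1)\varphi(z)\,dz=x\varphi(x).$$

Moreover $|x|\varphi(x)\le C\{\varphi(x)+\varphi(C)\}$. This is clear for $|x|\le C$, and for $|x|>C$ it holds because $t\varphi(t)$ decreases on $[1,\infty)$. Averaging over $\mu$ gives

$$E(ZI)=f(C), \tag{2.2}$$

$$|E(Z^2I)-p|\le Cg. \tag{2.3}$$

The estimator of GPR is

$$\hat S_C=n(M-\hat f),\qquad M=\frac1n\sum_{i=1}^nY_iI_i,\qquad \hat f=\frac1{nh}\sum_{i=1}^n\varphi\Big(\frac{C-Y_i}{h}\Big), \tag{2.4}$$

where $I_i=\mathbb I(Y_i>C)$. Put $D=n\{\hat f-f(C)\}$. Since $Y_i-\mu_i=Z_i$,

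$$\hat S_C-S_C=\sum_{i=1}^n\{Z_iI_i-f(C)\}-D. \tag{2.5}$$

If $\eta$ is finite, then $\eta=n\{EM-f(C)\}$ by (2.2), and so

$$\hat S_C-\eta=n(M-EM)-D. \tag{2.6}$$

In both identities the first term is a sum of centered i.i.d. variables. The next lemma controls $D$.

**Lemma 1:** For every $G$, every $C\ge1$ and every $0<h\le1/C$,

$$|E\hat f-f(C)|\le2C^2h^2g,\qquad \operatorname{var}(\hat f)\le\frac{2g}{nh}.$$

**Proof:** Let $s=1+h^2$. Convolving the kernel with the noise gives $E\hat f=s^{-1/2}E\varphi\big((C-\mu)/\sqrt s\big)$. The inequality of arithmetic and geometric means, with weights $1/s$ and $h^2/s$, gives for all $x$

$$\varphi(x)\le\varphi(x/\sqrt s)=e^{C^2h^2/(2s)}\,\varphi(x)^{1/s}\varphi(C)^{h^2/s}\le e^{C^2h^2/2}\{\varphi(x)+h^2\varphi(C)\}.$$

Set $x=C-\mu$ and take expectations. Since $1-h^2\le s^{-1/2}\le1$, and $e^{t/2}\le1+t$ on $[0,1]$,

$$(1-h^2)f(C)\le E\hat f\le(1+C^2h^2)\{f(C)+h^2\varphi(C)\}.$$

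This gives the bias bound, and also $E\hat f\le2g$. Finally, $\hat f$ is an average of $n$ i.i.d. variables with values in $[0,1/h]$, so $\operatorname{var}(\hat f)\le E\hat f/(nh)$. □

### 2.1 Asymptotics for a high threshold

From now on $C=(2\alpha\log n)^{1/2}$, with $0<\alpha<1$ fixed and $n\to\infty$. We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity. The two hypotheses of GPR are

$$f(C)=O(\varphi(C)), \tag{2.7}$$

$$f''(C)=O(|\varphi''(C)|). \tag{2.8}$$

Let

$$m=n\varphi(C)=\frac{n^{1-\alpha}}{\sqrt{2\pi}},\qquad h\asymp(C^4m)^{-1/5},\qquad r=C^{2/5}m^{3/5}. \tag{2.9}$$

Since $\varphi''(C)=(C^2-1)\varphi(C)$, this $h$ is their bandwidth $[\varphi(C)/(n\varphi''(C)^2)]^{1/5}$, up to a bounded factor. Likewise $r$ is asymptotic to their rate $n^{3/5}[\varphi(C)|\varphi''(C)|^{1/2}]^{2/5}$. Their theorem thus asserts that (2.7) and (2.8) imply

$$\hat S_C-\eta=O_p(r),\qquad \hat S_C-\eta=O_p(Cm^{3/5}),\qquad \hat S_C-S_C=O_p(Cm^{3/5}). \tag{2.10}$$

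To treat the three assertions together, let $\rho=\rho_n$ be any sequence with $\rho\ge r$. The tail conditions are

$$np=O(\rho^2), \tag{2.11}$$

$$nE\{Y\min(Y,\rho)\,I\}=O(\rho^2). \tag{2.12}$$

For large $n$ we have $Y\min(Y,\rho)\ge1$ on $\{Y>C\}$, so (2.12) implies (2.11).

**Theorem 1:** Assume (2.7) and (2.9), and let $\rho\ge r$.

(i) $E(\hat S_C-S_C)^2=O(r^2+np)$. In particular, under (2.11), $\hat S_C=S_C+O_p(\rho)$.

(ii) If $\eta$ is finite, then $\hat S_C=\eta+n(M-EM)+O_p(r)$. Under (2.12), $\hat S_C=\eta+O_p(\rho)$.

Hence (2.7) and (2.12) with $\rho=r$ imply all of (2.10), with the rate $r$ throughout.

**Proof:** Since $m$ grows as a power of $n$, we have $Ch\to0$ and $C^2m=o(r^2)$. By (2.7), $ng=O(m)$. Lemma 1 now gives

$$ED^2=O(C^4h^4m^2+m/h)=O(r^2). \tag{2.13}$$

By (2.2) and (2.3), the sum in (2.5) has mean zero and variance at most $np+O(Cm)$. This proves (i).

The expansion in (ii) follows from (2.6) and (2.13). Let $Q$ be the left side of (2.12), and split each $Y_iI_i$ according to whether $Y_i\le\rho$. Bounding the first part in $L^2$ and the second in $L^1$,

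$$E|n(M-EM)|\le\big[nE(Y^2I;\,Y\le\rho)\big]^{1/2}+2nE(YI;\,Y>\rho)\le Q^{1/2}+2Q/\rho.$$

Under (2.12) this is $O(\rho)$, and Markov's inequality completes the proof. □

**Remark 1.** GPR's argument asserts that the variance of $M$ is at most of the order of that of $\hat f$, and that $\operatorname{var}(S_C)=O(m)$. Neither follows from (2.7) and (2.8). Whenever the two assertions do hold, sparse array or not, the expansion in (ii) and Chebyshev's inequality give all of (2.10).

**Remark 2.** Under (2.7), a sufficient condition for (2.12) with $\rho=r$ is

$$nE(\mu^2;\,\mu>C)=O(r^2).$$

Indeed, $1-\Phi(x)\le2\varphi(x)$ for $x\ge0$, so $p\le P(\mu>C)+2f(C)$. Also $Y^2\le2\mu^2\mathbb I(\mu>C)+2C^2+2Z^2$ on $\{Y>C\}$. With (2.3), these give

$$nE(Y^2I)=O\big(nE(\mu^2;\,\mu>C)+C^2m\big).$$

In particular, (2.7) alone suffices if $\mu\le C$ almost surely. It also suffices if $\mu\le2C$ and $p=O(\varphi(C))$, because $P(\mu>C)\le2p$.

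## 3 Necessity and examples

We first show that the tail conditions cannot be weakened. The extra assumption in part (ii) below holds for every sparse array, since then $p\le1-G(\{0\})+1-\Phi(C)\to0$.

**Theorem 2:** Assume (2.7) and (2.9), and let $\rho\ge r$.

(i) If $\hat S_C=S_C+O_p(\rho)$, then (2.11) holds.

(ii) If $\eta$ is finite, $\limsup p<1$ and $\hat S_C=\eta+O_p(\rho)$, then (2.12) holds.

Part (ii) is a tightness criterion of a classical type for triangular arrays; cf. Gnedenko and Kolmogorov (1954). We prove it directly.

**Proof:** (i) Suppose that $np/\rho^2\to\infty$ along a subsequence. By (2.2) and (2.3), the sum in (2.5) has variance $\sigma^2=np+O(Cm)\sim np$. Its terms are bounded in absolute value by $|Z_i|+1$, and $\sigma$ exceeds a positive power of $n$. Lindeberg's condition therefore holds. By (2.13), $D/\sigma\to0$ in probability. Hence $(\hat S_C-S_C)/\sqrt{np}$ tends in law to $N(0,1)$, and $\hat S_C-S_C$ is not $O_p(\rho)$.

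(ii) Put $W=YI\ge0$, $w=EW$ and $T=n(M-EM)$. By (2.6) and (2.13), $T=O_p(\rho)$. Let

$$\psi(x)=\min(x^2,|x|),\qquad u(x)=e^{-x}-1+x.$$

Then $u\ge\psi/3$ on $\mathbb R$ and $u\le\psi$ on $[0,\infty)$. Also $\psi(2x)\le4\psi(x)$, and hence $\psi(a+b)\le4\psi(a)+4\psi(b)$.

Condition (2.12) says that $nE\psi(W/\rho)$ is bounded. Suppose instead that it tends to infinity along a subsequence. By continuity there is $t=t_n\in(0,1/\rho)$ with

$$nE\psi(tW)=1. \tag{3.14}$$

Since $\psi(\lambda x)\ge\lambda^2\psi(x)$ for $0\le\lambda\le1$, we have $t\rho\to0$. Thus $tT\to0$ in probability. Moreover,

$$Ee^{-2tT}=\big[e^{2tw}\{1-2tw+Eu(2tW)\}\big]^n\le\exp\{nEu(2tW)\}\le e^4.$$

So $e^{-tT}$ is uniformly integrable, and $Ee^{-tT}\to1$. On the other hand,

$$Ee^{-tT}=\{1+Eu(t(W-w))\}^n\ge1+\tfrac n3E\psi(t(W-w)).$$

It follows that $nE\psi(t(W-w))\to0$. The event $W=0$ has probability $1-p$, which is bounded away from zero, so $n\psi(tw)\to0$ as well. Then

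$$nE\psi(tW)\le4nE\psi(t(W-w))+4n\psi(tw)\to0,$$

which contradicts (3.14). □

The next two arrays are sparse and satisfy both (2.7) and (2.8). In both we take $\rho=Cm^{3/5}$, the weaker of the rates in (2.10). We write $\delta_a$ for the point mass at $a$.

**Example 1.** Let $\alpha>1/6$ and $0<\beta<(6\alpha-1)/5$, and take

$$G=(1-n^{-\beta})\delta_0+n^{-\beta}\delta_{2C}.$$

By symmetry, $f(C)=\varphi(C)$ and $f''(C)=\varphi''(C)$ exactly. Also $E\mu^2\to0$. However, $np\ge n^{1-\beta}/2$, while $\rho^2\asymp n^{6(1-\alpha)/5}\log n$. Thus (2.11) fails, and with it (2.12). By Theorem 2, all three assertions in (2.10) are false.

For instance, with $\alpha=3/4$ and $\beta=1/2$, the error $\hat S_C-S_C$ is of order $n^{1/4}$, against an asserted $n^{3/20}(\log n)^{1/2}$.

The restriction $\alpha>1/6$ is sharp for the assertion about $S_C$. If $\alpha\le1/6$, then $np\le n=O(r^2)$, and Theorem 1(i) needs only (2.7).

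**Example 2.** For any $0<\alpha<1$, take

$$G=(1-n^{-1})\delta_0+n^{-1}\delta_n.$$

Both $\varphi$ and $\varphi''$ are even, and both are positive and decreasing on $[\sqrt3,\infty)$. Hence $f(C)\le\varphi(C)$ and $0\le f''(C)\le\varphi''(C)$ for large $n$. Here $p=O(\varphi(C))$, so the assertion about $S_C$ holds.

But $P(Y>n)\ge1/(2n)$ and $\rho=o(n)$. The left side of (2.12) is therefore at least $n\rho/2$, which is not $O(\rho^2)$. By Theorem 2, both assertions about $\eta$ are false.

## 4 The fdr at a high threshold

Let $\pi_0=G(\{0\})$. The local false discovery rate of Efron, Tibshirani, Storey and Tusher (2001), and GPR's estimator of it, are

$$\operatorname{fdr}(C)=\frac{\pi_0\varphi(C)}{f(C)},\qquad \widehat{\operatorname{fdr}}(C)=\frac{\varphi(C)}{\hat f}. \tag{4.15}$$

Theorem 2 of GPR states that their ratio tends to one, assuming sparsity, (2.7) and (2.8). Lemma 1 shows that sparsity is enough.

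**Theorem 3:** Let $C=(2\alpha\log n)^{1/2}$, $0<\alpha<1$, and let $h$ satisfy (2.9). If $\pi_0\to1$, then

$$\widehat{\operatorname{fdr}}(C)=\operatorname{fdr}(C)(1+o_p(1)).$$

**Proof:** For large $n$, $f(C)\ge\pi_0\varphi(C)\ge\varphi(C)/2$. Hence $g\le3f(C)$ and $nf(C)\ge m/2$. By Lemma 1,

$$E\Big(\frac{\hat f}{f(C)}-1\Big)^2\le36C^4h^4+\frac{12}{mh}\to0.$$

By (4.15), the ratio of $\widehat{\operatorname{fdr}}(C)$ to $\operatorname{fdr}(C)$ is $f(C)/(\pi_0\hat f)$, which therefore tends to one in probability. □
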